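# Pairwise Checks, Team Guarantees: The Exact Block Error Bound of Collaborating Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for teams of AI agents assume a block error bound: the improvements that agents can make alone add up to at least a fraction $\mu$ of the gap to the optimum. This constant is global and usually unknown. We ask what it inherits from pairs of agents. Suppose that any two agents, with all others frozen, satisfy the bound with constant $1-\varepsilon$, and that every suboptimal solution can be improved by some agent. We determine the worst possible $\mu$ exactly, for every team size $m$ and every $\varepsilon$. It is positive precisely when $2(1-\varepsilon)^{m-2}>1+\varepsilon^2$. The critical $\varepsilon$ is thus $\sqrt2-1$ for three agents and asymptotically $(\ln 2)/m$, below the value $1/(m-1)$ that governs quadratic losses. Beyond it, even exact agents with the best merge rule can need arbitrarily many epochs. On sparse dependency graphs the degree replaces the team size, with the same constant $\ln2$ as the degree grows. The proof also derives approximate tensorization of entropy from its two-site case.

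## 1 Introduction

An agent that works on one part of a shared solution sees only the improvements available in that part. A team of such agents converges quickly if these improvements, taken together, always cover a fixed fraction of the remaining gap. Ilin and Richtárik (2026) build a convergence theory of agent collaboration on this *block error bound*. Its constant $\mu$ sets the rate, and it turns local information into a certificate for stopping.

The constant is hard to obtain, because its definition involves the optimum that the team is looking for. Two agents are much easier to examine than a team. One can freeze everybody else and compare what the two gain separately with what they could gain together. We call the largest relative shortfall the *pair defect*.

**If no two agents gain much by coordinating, how much can the whole team gain by coordinating?**

Quadratic losses suggest an answer. For them, a pair defect $\varepsilon$ gives $\mu\ge1-(m-1)\varepsilon$, so the shortfalls simply add. For arbitrary losses we show that they compound. A move by one agent can unlock new gains for the others, and it can also multiply the gains they already had. With $\varepsilon=1/5$, the quadratic rule promises $\mu=0.6,\ 0.4,\ 0.2$ for three, four and five agents. The true worst-case values are $0.525,\ 0.25$ and $0$.

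**Contributions.**

1. We bound $\mu$ from below in terms of the pair defect, without convexity, smoothness or any bound on the block sizes (Theorem 4).
2. We prove that the bound is exact for every $m\geq3$ and $0<\varepsilon<1$ (Theorem 7). This gives a sharp threshold for the convergence of verified merging (Corollary 8).
3. We give bounds that do not depend on the team size, asymptotically exact for dependency graphs of large degree (Theorem 10). For bounded degrees and block sizes, linearly many verifier calls compute all pair defects and test a local condition that excludes traps (Section 3.2).
4. We transfer the guarantees to entropy (Corollary 11).

### 1.1 Notation

We write $[m]=\{1,\dots,m\}$. A table after the references lists the main symbols.

## 2 Related work

**Agent collaboration as block optimization.** Our model is that of Ilin and Richtárik (2026). They observe that some $\mu>0$ exists exactly when the task has no single-block trap. They measure $\mu$ on recorded runs and certify it for one synthetic task. They also consider joint improvements of two blocks, as a way out of traps. Li, Demidovich and Richtárik (2026) identify the exact price of merging as the fractional chromatic number, and again assume the block error bound. We address the factor $\mu$ that both rates take as given.

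**Unimodality from two-dimensional faces.** An acyclic orientation with a unique sink in each two-dimensional face has a unique sink in every face. Hammer et al. (1988) proved this for cubes, and Joswig, Kaibel and Körner (2002) for simple polytopes. Proposition 1 is a variant that allows ties. These results exclude traps but say nothing about the size of $\mu$.

**Trickle-down theorems.** Spectral bounds for pairs of sites imply global spectral bounds for connected complexes (Oppenheim, 2018). Leake and Oveis Gharan (2025) need only that the matrix of pairwise spectral influences has largest eigenvalue below one. Our theorem has the same form, with the absence of traps in place of connectivity. However, both the threshold one and the eigenvalue criterion fail for arbitrary losses (Sections 5 and 6).

**Related ratios and methods.** The ratio of separate to joint gains resembles the submodularity ratio of Das and Kempe (2011). We bound a global quantity by summing its decrease along a dynamics, as in the semigroup proofs of entropy tensorization by Marton (2013) and Caputo, Menz and Tetali (2015). The schedule, the potential and the matching tasks below are our additions. We know of no earlier quantitative bound on $\mu$ from pairs for arbitrary losses.

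## 3 Model and pair defects

This section defines the pair defect, explains how to check it, and records what one agent's move does to the others.

### 3.1 Task and joint decreases

A *task* is a loss $F:\mathcal X\to\mathbb R$ on a product $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m$ of nonempty finite sets. Agent $b$ controls block $x_b$. Two solutions are *neighbors* if they differ in one block. For $S\subseteq[m]$, the *$S$-face* through $x$ consists of the solutions that agree with $x$ outside $S$. The best joint decrease of $S$ is

$$D_S(x)=F(x)-\min_{u}F(x_{-S},u).$$

We abbreviate $D_b=D_{\{b\}}$ and $D_{bc}=D_{\{b,c\}}$. The gap to the optimum is $\Delta=D_{[m]}$. Let $\mu(F)$ be the largest $\mu\in[0,1]$ such that

$$\sum_bD_b(x)\ge\mu\,\Delta(x)\qquad\text{for all }x. \tag{1}$$

A *trap* is a solution with $\Delta(x)>0$ and all $D_b(x)=0$. Since $\mathcal X$ is finite, the following assumption is equivalent to $\mu(F)>0$.

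**Assumption 1 (No traps).** The task has no trap.

The second assumption is the two-agent case of (1). The smallest valid $\varepsilon$ is the *pair defect* of the task.

**Assumption 2 (Pair error bound).** For some $\varepsilon\in[0,1)$,

$$D_b(x)+D_c(x)\ge(1-\varepsilon)D_{bc}(x)\qquad\text{for all }x\text{ and }b\ne c. \tag{2}$$

Condition (2) allows proposals to conflict arbitrarily strongly. It limits only the benefit of coordination.

**Example.** For comparison, take real scalar blocks and $F(x)=\frac12x^\top Ax$, where $A$ is positive definite with unit diagonal. With $g=Ax$, we have $D_S=\frac12g_S^\top A_{SS}^{-1}g_S$. Hence $\mu$ is the smallest eigenvalue of $A$, and the pair defect is $\max_{b\neq c}|A_{bc}|$. Gershgorin's theorem gives $\mu\ge1-(m-1)\varepsilon$, with equality when all off-diagonal entries are $-\varepsilon$.

### 3.2 Checking the assumptions in pairs

Assumption 1 looks global, but a condition on pairs implies it.

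**Proposition 1 (Excluding traps).** *Suppose Assumption 2 holds and the minimizers of every two-block face form a connected set under the neighbor relation, for example a single point. Then Assumption 1 holds.*

*Proof.* By (2), each non-minimizer of a two-block face has a strictly better neighbor in that face. So for any $M$, two points of the face with loss below $M$ are joined by a walk with loss below $M$: descend from both and connect the two minimizers.

Suppose $y_0$ is a trap. Among walks $y_0,\dots,y_n$ with $F(y_n)<F(y_0)$, minimize first the largest loss $M$, and then the last index $i$ at which $M$ occurs. Since $F(y_1)\ge F(y_0)>F(y_n)$, we have $1\le i<n$.

The points $y_{i-1},y_i,y_{i+1}$ lie in one two-block face, and $F(y_{i+1})<M$. Either $F(y_{i-1})<M$, or $y_{i-1}$ has a neighbor in this face with loss below $M$. In both cases some walk from $y_{i-1}$ to $y_{i+1}$ stays below $M$ after its first point. Substituting it lowers $M$ or $i$, a contradiction. ∎

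Some condition on ties is needed. On three binary blocks, take $M>1$ and

$$F(101)=0,\quad F(100)=F(010)=1,\quad F(000)=F(110)=M,$$
$$F(001)=F(111)=M^2,\quad F(011)=M^3.$$

In each two-block face, every non-minimizer $x$ has a neighbor with loss at most $F(x)/M$. The pair defect is therefore at most $1/M$, and yet $010$ is a trap.

Now suppose $F$ is a sum of factors. The *dependency graph* joins two blocks when a factor involves both. Let its degree be at most $d$, and let each block take at most $s$ values. Nonadjacent pairs have separable faces, so they satisfy (2) with $\varepsilon=0$ and have connected minimizers. For an adjacent pair, loss differences within a face depend on at most $2d$ blocks. Thus $md\,s^{2d}/2$ evaluations of $F$ determine the defect of every pair and test the hypothesis of Proposition 1.

### 3.3 Best responses

Let $T_bx$ be $x$ with block $b$ replaced by a fixed best response. This *move* gains $D_b(x)$. Under Assumption 1, three properties are immediate:

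- **(P1)** $0\le D_S\le D_{S'}$ whenever $S\subseteq S'$.
- **(P2)** $D_S(T_bx)=D_S(x)-D_b(x)$ whenever $b\in S$.
- **(P3)** If $\sum_bD_b(x^k)\to0$ along a sequence, then $\Delta(x^k)\to0$.

It is convenient to let the defect depend on the pair. Let $\lambda_{bc}=\lambda_{cb}\ge0$, with $\lambda_{bb}=0$, satisfy

$$D_{bc}\le(1+\lambda_{bc})(D_b+D_c)\qquad(b\neq c). \tag{3}$$

Assumption 2 is the case $\lambda_{bc}=\varepsilon/(1-\varepsilon)$. By (P1) and (P2), for $c\ne b$,

$$D_c(T_bx)\le D_{bc}(T_bx)\le(1+\lambda_{bc})D_c(x)+\lambda_{bc}D_b(x). \tag{4}$$

Call $m$ consecutive moves a *sweep* if they involve all $m$ blocks.

**Lemma 2 (Sweeps collect the whole gap).** *Assume (P1)–(P3) and (3). If a sequence of moves from $x^0$ contains infinitely many sweeps, its gains sum to $\Delta(x^0)$.*

*Proof.* By (P2), the first $k$ gains sum to $\Delta(x^0)-\Delta(x^k)$, so the gains tend to zero. Also, $D_c$ vanishes just after $c$ moves. By (4), at the end of a sweep each $D_c$ is at most $(1+\max\lambda_{bc})^m$ times the gain of that sweep. Property (P3) gives $\Delta(x^k)\to0$ along the ends of sweeps, and $\Delta(x^k)$ is nonincreasing. ∎

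## 4 From pairs to the team

In this section and the next, fix $m\ge3$ and $0<\varepsilon<1$, and put

$$r=\frac1{1-\varepsilon},\qquad\lambda=r-1,\qquad h=2(1-\varepsilon)^{m-2}-1-\varepsilon^2.$$

Define $\mu_m(\varepsilon)=0$ if $h\le0$, and otherwise

$$\boxed{\ \mu_m(\varepsilon)=\frac{2m\varepsilon h}{(1+\varepsilon)^3-(1-\varepsilon)h}\ }. \tag{5}$$

One linear system drives both the guarantee and the matching tasks. With $v_0=0$, it reads

$$v_1=\frac{1+\lambda v_{m-1}}r,\qquad v_n=1+rv_{n-1}+\lambda v_{m-2}\quad(2\le n\le m-1). \tag{6}$$

**Lemma 3 (Weights).** *System (6) has a nonnegative solution if and only if $h>0$, and the solution is then unique. With $w_n=v_n-v_{n-1}$, $Y=1+\lambda v_{m-2}$ and $Z=w_{m-1}$, it satisfies $1\le w_1\le Z$,*

$$Z=2Y-1,\quad rw_1=Y+\lambda Z,\quad w_2=Y+\lambda w_1,\quad w_n=rw_{n-1}\ \ (3\le n\le m-1), \tag{7}$$

*and*

$$1+(r+\lambda)v_{m-1}=m/\mu_m(\varepsilon)\ \ge m. \tag{8}$$

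*Proof.* The first equation of (6) is $rw_1=Y+\lambda Z$. The others are $w_n=Y+\lambda v_{n-1}$ for $n\geq2$, which is equivalent to the last two relations of (7). Given these, the definition of $Y$ is equivalent to $Z=2Y-1$.

So a value of $Z$ determines everything through (7), and the only remaining condition is $Z=r^{m-3}w_2$. Using $r+\lambda=r^2-\lambda^2$ and $\lambda=r\varepsilon$,

$$2rw_2=2(r+\lambda)Y+2\lambda^2Z=r^2\big[(1+\varepsilon^2)Z+1-\varepsilon^2\big].$$

The remaining condition is therefore $hZ=1-\varepsilon^2$.

A nonnegative solution has $Y\ge1$ and hence $Z\ge1$, which forces $h>0$. Conversely, if $h>0$, then $Z=(1-\varepsilon^2)/h\ge1$ and $1\le Y\le Z$. The weight $w_1$ is a convex combination of $Y$ and $Z$, and all $w_n\ge1$. This also gives the inequality in (8).

Finally, $2\lambda v_{m-1}=2(Y-1)+2\lambda Z=(r+\lambda)Z-1$. Since $r+\lambda=(1+\varepsilon)/(1-\varepsilon)$,

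$$1+(r+\lambda)v_{m-1}=\frac{(r+\lambda)^2Z-1}{2\lambda}=\frac{(1+\varepsilon)^3-(1-\varepsilon)h}{2\varepsilon h}.\qquad∎$$

**Theorem 4 (Team bound from pair bounds).** *Under Assumptions 1 and 2, $\mu(F)\ge\mu_m(\varepsilon)$.*

**Proof idea.** The agents wait in a queue. One of the first two, chosen at random, moves and goes to the back. A potential made of the joint decreases with the last agent in the queue pays for all future gains.

*Proof.* We may assume $h>0$. For an ordering $\sigma=(\sigma_1,\dots,\sigma_m)$ of the blocks, let

$$\Psi(x,\sigma)=\sum_{j=1}^{m-1}w_j\,D_{\sigma_j\sigma_m}(x).$$

Write $a_j=D_{\sigma_j}(x)$ and $p_j=D_{\sigma_j\sigma_m}(x)$, so that $a_j\le p_j$. Choose $i=1$ with probability $\omega=w_1/Z\in(0,1]$, and $i=2$ otherwise. Set

$$x'=T_{\sigma_i}x,\qquad\sigma'=(\sigma_{3-i},\sigma_3,\dots,\sigma_m,\sigma_i).$$

By (P2), $D_{\sigma_m\sigma_i}(x')=p_i-a_i$. Bounding the other terms by (4) and using (7),

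$$\begin{aligned}
a_i+\Psi(x',\sigma')&\le a_i+w_1(ra_{3-i}+\lambda a_i)+\sum_{j=3}^{m-1}w_{j-1}(ra_j+\lambda a_i)+Z(p_i-a_i)\\
&\le(Y-Z)a_i+rw_1a_{3-i}+Zp_i+\sum_{j=3}^{m-1}w_jp_j .
\end{aligned}$$

Now average over $i$. The coefficient of $a_1$ is

$$\omega(Y-Z)+(1-\omega)rw_1=\omega\,(Y+\lambda Z-rw_1)=0.$$

The coefficients of $a_1$ and $a_2$ sum to $Y-Z+rw_1=1+\lambda Z>0$. This is therefore the coefficient of $a_2$, and we may replace $a_2$ by $p_2$. The coefficient of $p_1$ is $\omega Z=w_1$. That of $p_2$ becomes

$$(Y-Z+rw_1)+(1-\omega)Z=Y+\lambda w_1=w_2.$$

Hence $\mathbb E[a_i+\Psi(x',\sigma')]\le\Psi(x,\sigma)$.

Repeat the step with independent choices. Since $\Psi\ge0$, the expected total gain is at most $\Psi(x,\sigma)$. Any $m$ consecutive choices $i=1$ form a sweep, so almost surely there are infinitely many sweeps. Lemma 2 gives $\Delta(x)\le\Psi(x,\sigma)$ for all $x$ and $\sigma$.

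Apply this bound at $T_{\sigma_m}x$. By (P2) and (4),

$$\Delta(x)\le D_{\sigma_m}(x)+\sum_{j=1}^{m-1}w_j\big(rD_{\sigma_j}(x)+\lambda D_{\sigma_m}(x)\big).$$

Averaging over all orderings yields

$$\Delta(x)\le\frac{1+(r+\lambda)v_{m-1}}m\sum_bD_b(x),$$

and (8) finishes the proof. ∎

**What this means.** The quantity $h$ decreases in $\varepsilon$ and has one root $\varepsilon_m\in(0,1)$. The guarantee is positive exactly when $\varepsilon<\varepsilon_m$.

| Agents $m$ | 3 | 4 | 5 | 10 | large $m$ |
|---|---|---|---|---|---|
| Threshold $\varepsilon_m$ | $\sqrt2-1\approx0.414$ | $2-\sqrt3\approx0.268$ | $0.196$ | $0.082$ | $\sim(\ln2)/m$ |
| Quadratic threshold | $0.5$ | $0.333$ | $0.25$ | $0.111$ | $\sim1/m$ |

If $m\to\infty$ and $m\varepsilon\to\theta>0$, then $h\to2e^{-\theta}-1$ and

$$\mu_m(\varepsilon)\to\varphi(\theta):=\max\Big\{0,\ \frac\theta{e^\theta-1}-\theta\Big\}. \tag{9}$$

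Informally, the constant $\ln2$ comes from compounding in (4). While the other agents each gain one unit, a waiting agent can accumulate $(1+\lambda)^{m-1}-1\approx e^\theta-1$ units. At $\theta=\ln 2$ it accumulates a full unit, and the gains need no longer decay.

## 5 The bound is exact

Making (4) tight along one run is not enough. A task must satisfy (2) at every solution, and every order of moves must lead to the same optimal loss. We first build a tree of moves with these properties and then complete it to a product domain.

Consider a finite rooted tree with at least one edge, where each edge has a label in $[m]$ and a positive weight. An *$S$-path* is a downward path with all labels in $S$. Call the tree *admissible* if both conditions below hold:

- For every node $z$ and set $S$, all maximal $S$-paths from $z$ have the same weight $V_S(z)$.
- At every node, $V_{bc}\le r(V_b+V_c)$ for all $b\ne c$.

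**Lemma 5 (Admissible trees are tasks).** *For every admissible tree there are a task satisfying Assumptions 1 and 2 and a map $\xi$ from nodes to solutions such that $D_S(\xi(z))=V_S(z)$ for all $z$ and $S$.*

**Proof idea.** Every move writes a value that is used nowhere else. The solutions outside the tree are ranked, much as one extends a shelling (compare Coleman et al., 2022), and their losses grow geometrically with the rank.

*Proof.* Number the nodes $0,1,2,\dots$, with ancestors before descendants. Let $\mathcal X_b$ consist of the root $0$ and all nodes entered by an edge labeled $b$. Let $\xi(z)_b$ be the largest element of $\mathcal X_b$ on the path from the root to $z$. Write $P$ for the image of $\xi$ and $t(x)=\max_bx_b$. Then $t(\xi(z))=z$.

For $x\notin P$, define the rank

$$\rho(x)=m\,t(x)+\operatorname{dist}\big(x,\xi(t(x))\big),$$

where dist is the Hamming distance. This distance lies between $1$ and $m-1$, because both points contain $t(x)$ in the same block. Set $\rho=0$ on $P$. With $V=V_{[m]}(0)>0$, define

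$$F(\xi(z))=V_{[m]}(z),\qquad F(x)=V\varepsilon^{-\rho(x)}\quad(x\notin P).$$

Thus $0\le F\le V$ on $P$, and $F>V$ elsewhere.

*Faces that meet $P$.* Let $Q$ be an $S$-face, and let $y$ be its largest frozen value, with $y=0$ if $S=[m]$. Suppose $\xi(z)\in Q$. Then $y$ lies on the path from the root to $z$. Every later edge of this path has its label in $S$, since otherwise a frozen value would exceed $y$. Hence $\xi(y)\in Q$.

It follows that $Q\cap P$, if nonempty, is the image of the set of nodes reached from $y$ by $S$-paths. On these nodes $V_{[m]}-V_S$ is constant, because both terms drop by the weight of each edge. Moreover, $V_S\geq0$ vanishes at one of them. Therefore $D_S(\xi(z))=V_S(z)$. In particular, points of $P$ satisfy (2) and are not traps.

*Points outside $P$.* Let $x\in Q\setminus P$. We claim that $x$ either minimizes $F$ on $Q$ or has a neighbor in $Q$ of smaller rank. There are three cases.

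1. The value $t(x)$ sits in a block of $S$. Resetting that block to $0$ lowers $t$, and hence the rank.
2. The value $t(x)$ is frozen, so $t(x)=y$, and $x$ differs from $\xi(y)$ in a block of $S$. Copying that block from $\xi(y)$ keeps $t$ and lowers the distance.
3. The value $t(x)=y$ is frozen, and $x$ differs from $\xi(y)$ only outside $S$. Then $\xi(y)\notin Q$, so $Q$ misses $P$. Each $x'\in Q$ has $t(x')\ge y$ and is at least as far from $\xi(y)$ as $x$ is. So $x$ minimizes $\rho$, and therefore $F$, on $Q$.

A neighbor of smaller rank has loss at most $\varepsilon F(x)$. So either $D_S(x)=0$, or some $b\in S$ has

$$D_b(x)\ge(1-\varepsilon)F(x)\ge(1-\varepsilon)D_S(x).$$

Taking $|S|=2$ gives (2). Taking $S=[m]$ shows that $x$ is not a trap. ∎

**Tokens.** We generate the trees from *tokens*, which stand for available work. A token has a type, a positive scale and an integer lifetime. In type $*$, every block is *active*. In type $(A,\ell)$, where $\emptyset\ne A\subseteq[m]\setminus\{\ell\}$, the active blocks are those in $A$. A token of lifetime zero has no active blocks.

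An active block $b$ can *fire* a token. It collects a gain and replaces the token by offspring whose lifetime is one less. The table gives the rule for scale one, with each offspring written as scale times type. For other scales, the gain and the offspring scales are multiplied accordingly.

| Type | Gain | Offspring |
|---|---|---|
| $*$ | $1$ | $(r+\lambda)\cdot([m]\setminus\{b\},\,b)$ |
| $(A,\ell)$ with $\lvert A\rvert\ge2$ | $1$ | $r\cdot(A\setminus\{b\},\,b)$ and $\lambda\cdot([m]\setminus\{b,\ell\},\,b)$ |
| $(\{b\},\ell)$ | $1/r$ | $(\lambda/r)\cdot([m]\setminus\{b\},\,b)$ |

Start from one token of type $*$, scale one and lifetime $N\ge1$. A move by $b$ is legal if $b$ is active in some token. It fires all such tokens, and its weight is their total gain. Let $\mathcal T_N$ be the tree of legal move sequences. It is finite, since each move lowers the sum of $3^{\text{lifetime}}$ over the tokens. No block is active in its own offspring, so consecutive edges have different labels.

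**Lemma 6 (Token trees are admissible).** *The tree $\mathcal T_N$ is admissible.*

*Proof.* For a token $\tau$, define $V_S(\tau)$ by induction on its lifetime. It is zero if no block of $S$ is active. Otherwise, fire $\tau$ by an active $b\in S$, and add the gain to the values of the offspring.

We show in the same induction that $V_S(\tau)$ does not depend on the choice of $b$, and that it is unchanged when the blocks in $\tau$ and $S$ are relabeled together. If $b,c\in S$ are both active, exchanging them fixes $S$ and $\tau$. It maps the offspring of $b$ to those of $c$, and the gains agree. So both choices give the same value. Invariance under relabeling then passes from the offspring to $\tau$.

At a node, let $V_S$ be the sum over its tokens. A move in $S$ lowers this sum by exactly its weight, and the sum is zero when no move in $S$ is legal. This proves the first condition of admissibility.

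For the second, it suffices to treat one token of scale one. We first claim that

$$V_{c\ell}(A,\ell)\le\mathbf 1[c\in A]\qquad(c\ne\ell), \tag{10}$$

for every lifetime. This is clear if the lifetime is zero or $c\notin A$. If $c\in A$ and $|A|\ge2$, firing by $c$ gains $1$, and neither $c$ nor $\ell$ is active in the offspring. If $A=\{c\}$, firing gains $1/r$. The offspring has type $([m]\setminus\{c\},c)$, and $m-1\ge2$, so the previous case applies to it with $c$ and $\ell$ exchanged. The total is at most $1/r+\lambda/r=1$.

Now take any token and $b\ne c$. If neither block is active, then $V_{bc}=0$. Otherwise suppose $b$ is active, fire by $b$, and apply (10) to the offspring. The three rows of the table bound $V_{bc}$ by

$$1+r+\lambda=2r,\qquad 1+r\,\mathbf 1[c\in A]+\lambda=r\big(1+\mathbf 1[c\in A]\big),\qquad\frac{1+\lambda}r=1.$$

The value of a single block is the gain if the block is active, and zero otherwise. So each of these bounds equals $r(V_b+V_c)$. ∎

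**Theorem 7 (Exact worst case).** *For all $m\ge3$ and $0<\varepsilon<1$, the infimum of $\mu(F)$ over the $m$-block tasks satisfying Assumptions 1 and 2 equals $\mu_m(\varepsilon)$.*

*Proof.* Theorem 4 gives one inequality. For the other, let $v_n^{N}$ be the value $V_{[m]}$ of a token of type $(A,\ell)$ with $|A|=n$, scale one and lifetime $N$. Then $v^0=0$. By the table, $v^{N+1}$ is the right-hand side of (6) evaluated at $v^N$.

That map is monotone, so $v^N$ increases to a solution of (6) with entries in $[0,\infty]$. If $h>0$, induction bounds $v^N$ by the solution of Lemma 3, and by uniqueness the limit is that solution. If $h\le0$, some entry of the limit is infinite. Since (6) gives $v_{n-1}\le v_n$, we then have $v^N_{m-1}\to\infty$.

Let $F_N$ be the task that Lemma 5 builds from $\mathcal T_N$, and let $x^0=\xi(0)$. Then

$$D_b(x^0)=1\ \text{ for all }b,\qquad\Delta(x^0)=1+(r+\lambda)v_{m-1}^{N-1}. \tag{11}$$

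Hence $\mu(F_N)\le m/\Delta(x^0)$. This tends to $\mu_m(\varepsilon)$, by (8) when $h>0$ and because $\Delta(x^0)\to\infty$ otherwise. ∎

**Consequences for verified merging.** Consider the protocol of Ilin and Richtárik with exact corrections. In each epoch, every agent proposes either its current block or a strictly improving one. The coordinator accepts a subset of the proposals that does not raise the loss, either the best color class or the best checked combination.

Suppose the dependency graph is properly colored with $\kappa$ colors, and each agent captures at least a fraction $q$ of $D_b$ in conditional expectation. Their Theorem 2 then gives $\mathbb E\Delta(x^K)\le(1-\mu q/\kappa)^K\Delta(x^0)$.

**Corollary 8 (A threshold for convergence).**

*(a) If $\varepsilon<\varepsilon_m$, every task satisfying Assumptions 1 and 2 has*

$$\mathbb E\Delta(x^K)\le\big(1-\mu_m(\varepsilon)q/\kappa\big)^K\Delta(x^0).$$

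*(b) If $\varepsilon\ge\varepsilon_m$, then for every $K$ and $\delta\in(0,1)$ there are such a task and a start with $\Delta(x^K)\ge(1-\delta)\Delta(x^0)>0$. This holds even with exact search and the best-combination merge.*

*Proof.* Part (a) follows from Theorem 4.

For (b), run the protocol on $F_N$ from $\xi(0)$. At $\xi(z)$, the only improving change of block $b$ leads to the child of $z$ labeled $b$, if there is one. The entries of a point of $P$ lie on one path from the root. Accepting two changed blocks therefore leaves $P$ and raises the loss.

So each epoch makes at most one best-response move. By (4), such a move multiplies $\max_bD_b$ by at most $r+\lambda$. By (11), $K$ epochs gain at most $K(r+\lambda)^K$, whatever $N$ is. Meanwhile $\Delta(x^0)\to\infty$ as $N\to\infty$. ∎

## 6 Large teams on sparse graphs

The threshold $\varepsilon_m$ shrinks as the team grows because every pair may interact. When each agent has few partners, only those partners should count. We prove this with a fixed cyclic schedule.

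Place the blocks at distinct points $t_b$ of the circle $\mathbb R/\mathbb Z$. Let $(t,t')$ denote the open arc running forward from $t$ to $t'$, and define

$$\Pi_c(t)=\prod_{b:\ t_b\in(t,t_c)}(1+\lambda_{bc}),\qquad\gamma=\max_b\sum_{c\ne b}\lambda_{bc}\,\Pi_c(t_b).$$

**Lemma 9 (Cyclic schedules).** *Assume (P1)–(P3), (3) and $\gamma<1$. For every unoccupied point $t$ and every $x$,*

$$(1-\gamma)\,\Delta(x)\le\sum_c\Pi_c(t)D_c(x).$$

*Proof.* Move a pointer forward from $t$, and let each block move when the pointer passes it. Use the right-hand side as a potential. If $b$ is the next block, then $\Pi_b(t)=1$ and $\Pi_c(t)=(1+\lambda_{bc})\Pi_c(t_b)$ for $c\ne b$. By (4), the potential just after this move is

$$\sum_{c\ne b}\Pi_c(t_b)D_c(T_bx)\le\sum_{c\ne b}\Pi_c(t)D_c(x)+\gamma D_b(x).$$

It has dropped by at least $1-\gamma$ times the gain. Sum over all moves and apply Lemma 2. ∎

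**Theorem 10 (Bounds independent of the team size).** *Assume Assumption 1 and (3), and let $\theta>0$.*

*(a) If $\sum_c\lambda_{bc}\le\theta$ for every $b$, then*

$$\mu(F)\ge\frac\theta{e^\theta-1}\,\big(1-\theta e^\theta\big).$$

*(b) Suppose $\lambda_{bc}\le\theta/d$ for all pairs, and each $b$ has at most $d$ partners $c$ with $\lambda_{bc}>0$. With $\eta=\sqrt{2\ln(6d^2)/d}$,*

$$\mu(F)\ge\frac\theta{e^\theta-1}\,e^{-\theta\eta}-\theta e^{\theta\eta}.$$

*Proof.* We may assume that the stated bound is positive. In both parts this will give $\gamma<1$.

(a) Every placement has $\Pi_c\le e^\theta$, so $\gamma\le\theta e^\theta$. For independent uniform positions,

$$\mathbb E\,\Pi_c(0)=\int_0^1\prod_b(1+s\lambda_{bc})\,ds\le\frac{e^\theta-1}\theta.$$

Take expectations in Lemma 9.

(b) We first find a placement in which, for every block $c$ and arc $J$,

$$\#\{\text{partners of }c\text{ in }J\}\le d\,(|J|+\eta). \tag{12}$$

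Choose independent uniform positions. For $n$ such points, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds by $2e^{-2u^2/n}$ the probability that, for some $s$, the count in $[0,s]$ differs from $ns$ by more than $u$. Apply it to the partners of $c$ with $u=d\eta/2$. The resulting bad event has probability at most $1/(3d^2)$.

Each bad event is mutually independent of all but at most $d(d-1)$ others. By the local lemma, events of probability at most $p$ with at most $k$ dependencies each can all be avoided when $ep(k+1)\le1$ (Alon and Spencer, 2016). That condition holds here. An arc has two endpoints, so (12) follows.

Fix such a placement. By (12), $\Pi_c(t)\le\exp(\theta|(t,t_c)|+\theta\eta)$. The average of $\Pi_c(t)$ over $t$ is therefore at most $e^{\theta\eta}(e^\theta-1)/\theta$.

To bound $\gamma$, fix $b$ and put $s_c=|(t_b,t_c)|$ for its partners $c$. By (12), at most $d(1-s+\eta)$ of them have $s_c>s$. Hence

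$$\sum_ce^{\theta s_c}\le d+d\int_0^1\theta e^{\theta s}(1-s+\eta)\,ds=d\,\frac{e^\theta-1}\theta\,(1+\theta\eta).$$

This gives $\gamma\le e^{2\theta\eta}(e^\theta-1)$. Averaging Lemma 9 over $t$ proves the claim. ∎

**Sharpness.** Consider all tasks, of any team size, that have a dependency graph of degree at most $d$ and satisfy Assumptions 1 and 2 with $\varepsilon=\theta/(d+\theta)$. As $d\to\infty$, their worst $\mu$ tends to $\varphi(\theta)$ from (9). Part (b) gives the lower bound, and Theorem 7 with $m=d+1$ gives the upper bound. The threshold is again $\ln2$.

**Row sums cannot be replaced by an eigenvalue.** On binary blocks $x_0,\dots,x_d$, let

$$F(x)=-x_0\Big(1+\lambda\sum_{c=1}^dx_c\Big),\qquad\lambda>0.$$

This task has no trap, and (3) holds with $\lambda_{0c}=\lambda$ and zero for all other pairs. That matrix has largest eigenvalue $\lambda\sqrt d$. At $x=0$, the single-block decreases sum to $1$ and the gap is $1+\lambda d$. With $\lambda=d^{-3/4}$, the eigenvalue and $\mu(F)$ both tend to zero.

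## 7 The same bounds for entropy

The proofs of Theorems 4 and 10 use only (P1)–(P3) and (3). They therefore also apply when agents resample their blocks.

Let $\pi$ be a distribution on $\mathcal X$, and write $\operatorname{Ent}f=\pi[f\ln f]-\pi[f]\ln\pi[f]$. We say that $\pi$ satisfies *approximate tensorization* $\mathrm{AT}(C)$ if

$$\operatorname{Ent}f\le C\sum_b\pi\big[\operatorname{Ent}(f\mid x_{-b})\big]\qquad\text{for all }f\ge0.$$

**Corollary 11 (Tensorization from pairs).** *Let $m\geq3$, and let the support of $\pi$ be connected under the neighbor relation. Suppose that for each pair $b\neq c$, every conditional law of $(x_b,x_c)$ given the other blocks satisfies $\mathrm{AT}(1+\lambda_{bc})$.*

*If all $\lambda_{bc}\le\varepsilon/(1-\varepsilon)$ for some $0<\varepsilon<\varepsilon_m$, then $\pi$ satisfies $\mathrm{AT}(1/\mu_m(\varepsilon))$. Under either hypothesis on $(\lambda_{bc})$ in Theorem 10, it satisfies $\mathrm{AT}(1/\mu)$ for the corresponding bound $\mu$, if that bound is positive.*

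*Proof.* Take as states the probability densities $f$ on the support of $\pi$. Put $T_bf=\pi[f\mid x_{-b}]$ and

$$D_S(f)=\pi\big[\operatorname{Ent}(f\mid x_{-S})\big]=\operatorname{Ent}f-\operatorname{Ent}\pi[f\mid x_{-S}].$$

Jensen's inequality gives (P1), and the tower property gives (P2). If all $D_b(f)$ vanish, connectivity makes $f$ constant. Continuity and compactness then give (P3). Averaging the hypothesis over the frozen blocks gives (3). ∎

The criterion of Caputo, Menz and Tetali (2015) bounds ratios of conditional probabilities. Corollary 11 assumes the two-site inequality itself, so it permits hard constraints and needs no lower bound on marginals.

## 8 Conclusions and limitations

Pairs of agents control the block error bound of a team up to an exact threshold. Below it, formula (5) is the best possible constant, and it supplies both a convergence rate and the stopping certificate $\Delta(x)\le\sum_bD_b(x)/\mu_m(\varepsilon)$. At and above the threshold, the pair defect implies no rate at all. In large sparse teams, what matters is the total defect between an agent and its partners.

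**Limitations.** Our assumptions concern the whole domain. They do not cover tasks that satisfy the error bound only on visited states, such as the routing task of Ilin and Richtárik. The matching tasks use large blocks, factors that involve every block, and faces with tied minimizers. We do not know whether (5) remains exact for binary blocks, for pairwise factors, or under the hypothesis of Proposition 1. For arbitrary weights, Theorem 10(a) is positive only up to $\theta\approx0.567$, short of $\ln2\approx0.693$. We do not claim that the constants are optimal for entropy.

## Notation

| Symbol | Meaning |
|---|---|
| $D_S,\ \Delta$ | Best joint decrease of the blocks in $S$, and the gap $D_{[m]}$ |
| $\mu(F),\ \mu_m(\varepsilon)$ | Block error constant of a task, and its worst case (5) |
| $\varepsilon,\ \varepsilon_m$ | Bound on the pair defect, and its critical value |
| $r,\ \lambda,\ h$ | $1/(1-\varepsilon)$, $\ r-1$, and $2(1-\varepsilon)^{m-2}-1-\varepsilon^2$ |
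| $\lambda_{bc},\ \theta$ | Pair constants in (3), and a bound on their row sums |
| $T_b$ | Best-response move of block $b$ |
| $v_n,\ w_n,\ Y,\ Z$ | Solution of (6) and the weights derived from it |
| $V_S,\ \xi,\ \mathcal T_N$ | Weight of a maximal $S$-path, embedding of a tree, and token tree |
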